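\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\loco}{\texttt{LOCO}}
\newcommand{\cpi}{\texttt{CPI}}
\newcommand{\permucate}{\texttt{PermuCATE}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof That PermuCATE Estimates the Total Sobol Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable importance measures help identify the covariates on which a treatment effect depends.
The \permucate{} algorithm of \citet{paillard2025} computes such a measure by shuffling covariate residuals.
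Its theory consists of consistency for the total Sobol index and a finite-sample bias formula.
We derive both from one identity, obtained by subtracting the true reduced model from the response and from the predictions.
The proof uses only conditional expectation, the Cauchy--Schwarz inequality and a variance bound.
It covers the dependence created by shuffling, and training and test sets of any relative size.
With an estimated sampler, both original statements need a correction: consistency requires a stability condition, and the bias has an additional first-order term.
We give a necessary and sufficient condition, the exact bias, and examples showing that neither correction can be avoided.
\end{abstract}

\section{Introduction}

A clinical study often has to establish which baseline measurements explain why patients respond differently to a treatment.
Machine learning provides flexible estimates of the Conditional Average Treatment Effect (CATE), and the total Sobol index measures how much of its variation is lost without a given covariate.
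The Leave-One-Covariate-Out method (\loco) estimates this index by refitting the CATE model \citep{hines2022}.
\permucate{} \citep{paillard2025} avoids refitting.
It evaluates a single model on test data in which the covariate has been resampled given the others.

The existing analysis of \permucate{} works with the joint law of an observation and its resampled version, and has to keep track of several cross terms.
We observe that the two points share all the other covariates.
The best prediction from those covariates can therefore be subtracted from the response and from both predictions without changing either loss.
After this subtraction, the only term that involves both points has mean zero, whatever the quality of the model or of the sampler.

\medskip\noindent
\textbf{Contributions.}
\begin{itemize}
\item We prove the consistency of \permucate{} from this observation (Proposition~\ref{prop:cons}), without importing any result on conditional sampling.
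\item The same computation gives the exact biases of \permucate{} and \loco{} (Propositions~\ref{prop:bias} and~\ref{prop:loco}).
\item Where our statements differ from the original ones, we show by explicit examples that the difference is necessary (Section~\ref{sec:examples}).
\end{itemize}
The propositions carry the same numbers as their counterparts in \citet{paillard2025}.
The appendix contains complete proofs.

\section{Related Work and Setting}

\subsection{Related Work}

\permucate{} adapts Conditional Permutation Importance (\cpi; \citealp{chamma2023}) to treatment effects.
When the model and the sampler are both exact, the link between \cpi{} and the total Sobol index is known \citep{hooker2021,du2025}.
Its shortest proof writes a variance as half the mean squared difference of two independent copies, as in \citet{jansen1999}.
That argument does not address estimation error.

For fitted models, \citet{paillard2025} combine the two-copy formula with a decomposition of the causal risk and with the Wasserstein convergence of the sampler, due to \citet{lobo2025}.
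They study the bias by a separate sequence of expansions.
We keep two of their ideas.
One is that the squared errors of the model cancel because exact resampling preserves the law of the covariates (see also \citealp{paillard2026}).
The other is the coupling of the fitted and exact samplers, with the resulting Lipschitz bound.
For regression, \citet{lobo2025} also give the limit of \cpi{} and the exact biases of \cpi{} and \loco{} at a null covariate.
Propositions~\ref{prop:bias} and~\ref{prop:loco} reduce to their formulas in that case, up to normalization.

Our identity has two other close relatives.
Its leading term is the expected conditional covariance in the floodgate method of \citet{zhang2020}, who also note that a function of the other covariates may be subtracted from the response.
\citet{benard2022} use an orthogonal decomposition to separate the total Sobol index from the limit of marginal permutation importance.
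What we add is the use of this centering for a fitted model and a fitted sampler at once.

\subsection{Problem setting}

We observe independent copies of $Z=(X,A,Y)$, with covariates $X\in\mathbb{R}^d$, a binary treatment $A$ and an outcome $Y$.
Let $\mu_a(X)=\E[Y\mid X,A=a]$ and $\pi(X)=\Pr(A=1\mid X)$.
Under the usual unconfoundedness and overlap conditions, the CATE is $\tau=\mu_1-\mu_0$.
We fix a covariate $j$ and write $X=(W,X^j)$, where $W=X^{-j}$.

Models are fitted on a training set of size $m$ and evaluated on an independent test set of size $n\ge2$.
All expectations are conditional on the training set, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the corresponding $L^2$ norm and inner product.
A function written without its argument is evaluated at $X$.
An estimator $\hat f$ of $f$ is \emph{consistent} if $\|\hat f-f\|\to0$ in probability as $m\to\infty$.

\paragraph{Feasible risk:}
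Predictions are scored by their squared distance to the pseudo-outcome \citep{kennedy2023}
\[
\varphi=\frac{(Y-\mu_A(X))(A-\pi(X))}{\pi(X)(1-\pi(X))}+\mu_1(X)-\mu_0(X).
\]
The fraction has mean zero given $(X,A)$, so $\E[\varphi\mid X]=\tau(X)$.
As in the original proofs, $\varphi$ uses the true nuisance functions; Appendix~\ref{app:ext} relaxes this.
We take $\varphi$ and all scored predictions to be square-integrable, so that the risks are finite.

\paragraph{Total Sobol index:}
Let $\tau_{-j}(W)=\E[\tau(X)\mid W]$ be the true reduced model, and let $\hat\tau$ be the fitted CATE.
We center both $\tau$ and $\hat\tau$ by $\tau_{-j}$:
\[
h=\tau-\tau_{-j},\qquad \hat h=\hat\tau-\tau_{-j}.
\]
The target is $\Psi^*=\E[\operatorname{Var}(\tau(X)\mid W)]=\|h\|^2$.

\section{Analysis of the \permucate{} algorithm}

The algorithm fits a regression $\hat\nu$ of $X^j$ on $W$.
Giving test subject $i$ the residual of subject $k$ produces the point and the score
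\[
\hat X_{ik}=\bigl(W_i,\ \hat\nu(W_i)+X_k^j-\hat\nu(W_k)\bigr),\qquad
T_{ik}=\tfrac12\Bigl[(\varphi_i-\hat\tau(\hat X_{ik}))^2-(\varphi_i-\hat\tau(X_i))^2\Bigr].
\]
The output $\widehat\Psi$ is $\frac1n\sum_i T_{i\sigma(i)}$, averaged over any number of uniform random permutations $\sigma$ drawn independently of the data.

Write $X,\varphi,\hat X,T$ for $X_1,\varphi_1,\hat X_{12},T_{12}$, and mark the variables of subject $2$ with a prime.
Put $\overline\Psi=\E T$.
Since $T_{ii}=0$, we have $\E\widehat\Psi=(1-1/n)\overline\Psi$.
The analysis rests on the following identity, proved in Appendix~\ref{app:identity} for arbitrary $\hat\tau$ and $\hat\nu$:
\begin{equation}\label{eq:identity}
\boxed{\ \overline\Psi=\langle h,\hat h\rangle+S,\qquad
S=\tfrac12\bigl(\|\hat h(\hat X)\|^2-\|\hat h(X)\|^2\bigr).\ }
\end{equation}
Thus the sampler matters only through the marginal law of $\hat X$.
To compare this law with that of $X$, we use the assumption of \citet{paillard2025}.

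\begin{assumption}\label{ass}
For some function $\nu$, the residual $\varepsilon=X^j-\nu(W)$ is centered and independent of $W$.
\end{assumption}

The exact sampler returns $\tilde X=(W,\nu(W)+\varepsilon')$, which then has the law of $X$.
Using $\hat\nu$ in place of $\nu$ changes the prediction by
\[
D=\hat\tau(\hat X)-\hat\tau(\tilde X).
\]

\begin{proposition}[Consistency]\label{prop:cons}
Let Assumption~\ref{ass} hold and let $\hat\tau$ be consistent.
\begin{enumerate}
\item[(i)] If $\|D\|\to0$ in probability, then $\widehat\Psi\to\Psi^*$ in probability as $m,n\to\infty$ at any relative rate.
This condition holds if $\hat\nu=\nu$.
It also holds if $\hat\nu$ is consistent and $\hat\tau$ is $L$-Lipschitz in $x^j$ with $L=O_P(1)$.
\item[(ii)] With no condition on $D$, $\widehat\Psi\to\overline\Psi$ in $L^1$ as $n\to\infty$ for each training set.
As $m\to\infty$, $\overline\Psi\to\Psi^*$ in probability if and only if $S\to0$ in probability.
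\end{enumerate}
\end{proposition}
\noindent See Appendix~\ref{app:cons} for the proof.

\begin{remark}
The original statement places no condition on the sampler.
Its proof lets $n\to\infty$ and then $m\to\infty$, and appeals to the consistency of $\hat\nu$ to treat the sampler as exact.
For an exact sampler, part (i) has just the original hypotheses.
For an estimated sampler, consistency of $\hat\nu$ is not sufficient (Example~1), and part (ii) identifies all the cases in which the original conclusion is true.
The Lipschitz condition is the one that \citet{paillard2025} use for their bias bound.
Appendix~\ref{app:ext} gives an alternative for discontinuous learners.
\end{remark}

\paragraph{Properties}
For a fixed training set, expanding $S$ gives the bias exactly.

\begin{proposition}[Bias of \permucate]\label{prop:bias}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:bias}
\overline\Psi-\Psi^*=\tfrac12\|D\|^2
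+\underbrace{\E\bigl[(h(\tilde X)+D)\,(\hat\tau-\tau)(\tilde X)\bigr]}_{\Lambda}
+\underbrace{\E\bigl[h(\tilde X)\,D\bigr]}_{C},
\end{equation}
with $|\Lambda|\le(\sqrt{\Psi^*}+\|D\|)\,\|\hat\tau-\tau\|$ and $|C|\le\sqrt{\Psi^*}\,\|D\|$.
The term $C$ vanishes if $\hat\nu=\nu$, if $\Psi^*=0$, or if $\hat\tau$ is affine in $x^j$.

\smallskip\noindent
\textbf{Corollary.} If $\hat\nu$ is consistent and $\hat\tau$ is $L$-Lipschitz in $x^j$ with $L=O_P(1)$, then
\[
\overline\Psi-\Psi^*=O_P(\|\hat\nu-\nu\|^2)+O_P(\|\hat\tau-\tau\|)+C,
\qquad C=O_P(\|\hat\nu-\nu\|).
\]
\end{proposition}
\noindent See Appendix~\ref{app:bias} for the proof.

The first two terms of \eqref{eq:bias} correspond to those of \citet{paillard2025}, with the factor $\frac12$ that the algorithm prescribes.
Their linear term, written $O_P(\E[\tau-\hat\tau])$, has to be read as a weighted mean of the error (Example~3).
The term $C$ occurs in their expansion but is absent from their conclusion.
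It can dominate the other two (Example~2).

For comparison, \loco{} fits a reduced model $\hat\tau_{-j}$.
Its output $\widehat\Psi_{\mathrm{LOCO}}$ is the test average of $(\varphi-\hat\tau_{-j}(W))^2-(\varphi-\hat\tau(X))^2$.

\begin{proposition}[Bias of \loco]\label{prop:loco}
$\E\widehat\Psi_{\mathrm{LOCO}}-\Psi^*=\|\hat\tau_{-j}-\tau_{-j}\|^2-\|\hat\tau-\tau\|^2$.
\end{proposition}
\noindent See Appendix~\ref{app:loco} for the proof.

\section{Examples}\label{sec:examples}

\paragraph{Design:}
Let $W$ and $X^j=\varepsilon$ be independent uniform signs, so that Assumption~\ref{ass} holds with $\nu=0$.
Assign treatment by a fair coin and set $Y=A\tau(X)$.
Let $\hat\nu(w)=tw$ be the least-squares fit through the origin.
Its slope is a mean of $m$ independent signs.
Hence $\|\hat\nu-\nu\|=|t|\to0$ in probability, and $0<|t|\le\frac12$ with probability tending to one.
We work on this event.
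The resampled covariate is $\hat X^j=\varepsilon'+t(W-W')$.

\paragraph{Example 1: consistent models can give an inconsistent importance.}
Take $\tau=0$ and $\hat\tau(w,x)=\mathbf 1\{|x|\ne1\}$.
Then $\|\hat\tau-\tau\|=0$, but $\hat\tau(\hat X)=\mathbf 1\{W\ne W'\}$.
By \eqref{eq:identity}, $\overline\Psi=\frac14$, whereas $\Psi^*=0$.
The fitted sampler leaves the support of $X$, and consistency does not constrain $\hat\tau$ there.

\paragraph{Example 2: the sampler error can enter at first order.}
Take the Lipschitz function $\hat\tau(w,x)=\tau(w,x)=(|x+w|-1)_+$.
It equals $\mathbf 1\{x=w\}$ on the support of $X$, so $h=\tau-\frac12$.
On the event $\{\varepsilon'=W=-W'\}$, of probability $\frac14$, we have $D=2t$ and $h(\tilde X)=\frac12$.
Elsewhere $D=0$.
Therefore
\[
\|D\|^2=t^2,\qquad \Lambda=0,\qquad C=t/4,\qquad \overline\Psi-\Psi^*=t/4+t^2/2 .
\]
The original proposition and its corollary would both give $O(t^2)$.

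\paragraph{Example 3: the linear term is a weighted mean.}
Use the exact sampler, with $\tau(w,x)=x$ and $\hat\tau(w,x)=(1+t)x$.
Then $D=0$ and $\E[\tau-\hat\tau]=0$, but $\overline\Psi-\Psi^*=\Lambda=t$.

\section{Discussion}

Centering by $\tau_{-j}$ reduces the analysis of \permucate{} to one expansion of a square.
It replaces the decomposition of the causal risk, the two-copy variance formula and the nested expansions of the bias, and no Wasserstein convergence result is needed.
The one step we add is a law of large numbers for shuffled data.
It is required because the terms of $\widehat\Psi$ are dependent, a point that the original proof does not address.

\paragraph{Limitations and future work}
Our results concern consistency and bias under the pseudo-outcome risk.
They do not address type-1 error control, or the variance and power comparisons of \citet{paillard2025}.
Formula~\eqref{eq:bias} could be a starting point for such comparisons, since it shows that at an important covariate the errors of both fitted models can enter at first order.

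\section*{Impact Statement}
This work is theoretical.
It clarifies when an importance score intended for biomedical studies estimates the quantity that its users expect.

\appendix
\section{Supplementary Materials}

\subsection{Notations}
\begin{center}
\begin{tabular}{rl}
$X,\ \tilde X,\ \hat X$ & Observed, exactly resampled and approximately resampled points; all share $W$\\
$h,\ \hat h,\ s$ & $\tau$, $\hat\tau$ and $\varphi$, each minus $\tau_{-j}(W)$\\
$\Delta$ & $\hat X^j-\tilde X^j=(\hat\nu-\nu)(W)-(\hat\nu-\nu)(W')$\\
$D$ & $\hat\tau(\hat X)-\hat\tau(\tilde X)=\hat h(\hat X)-\hat h(\tilde X)$
\end{tabular}
\end{center}

\subsection{Proof of identity \eqref{eq:identity}}\label{app:identity}
\begin{proof}
Let $s=\varphi-\tau_{-j}(W)$. Since $X$ and $\hat X$ share $W$,
\[
T=\tfrac12\bigl[(s-\hat h(\hat X))^2-(s-\hat h(X))^2\bigr]
 =s\,\hat h(X)-s\,\hat h(\hat X)+\tfrac12\bigl[\hat h(\hat X)^2-\hat h(X)^2\bigr].
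\]
The first term has mean $\langle h,\hat h\rangle$, because $\E[s\mid X]=h(X)$.
The second has mean zero, because $\hat X$ is a function of $(W,X')$ and $\E[s\mid W,X']=\E[s\mid W]=0$.
The third has mean $S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cons}}\label{app:cons}

A standard truncation argument handles the shuffle.

\begin{lemma}\label{lem:lln}
For fixed $\hat\tau$ and $\hat\nu$, we have $\E\bigl|\frac1n\sum_iT_{i\sigma(i)}-\E T\bigr|\to0$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Clipping every $T_{ik}$ to $[-K,K]$ changes this quantity by at most $2\E(|T|-K)_+$, which tends to zero as $K\to\infty$ and does not depend on $n$.
So assume $|T_{ik}|\le K$.
Given $\sigma$, terms $i$ and $k$ are independent unless $k\in\{i,\sigma(i),\sigma^{-1}(i)\}$.
The average thus has conditional variance at most $3K^2/n$.
Its conditional mean is $(1-F/n)\E T$, where the number $F$ of fixed points of $\sigma$ has mean one.
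The quantity is therefore at most $K\sqrt{3/n}+K/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
Averaging preserves $L^1$ bounds, so it suffices to treat one permutation.

(ii) The first claim is Lemma~\ref{lem:lln}.
For the second, \eqref{eq:identity} gives $\overline\Psi-\Psi^*-S=\langle h,\hat\tau-\tau\rangle$, which tends to zero in probability.

(i) Let $T^\circ$ and $\widehat\Psi^\circ$ be computed with $(\tau,\nu)$ in place of $(\hat\tau,\hat\nu)$.
Since $\tilde X$ has the law of $X$, \eqref{eq:identity} gives $\E T^\circ=\|h\|^2=\Psi^*$.
By Lemma~\ref{lem:lln}, $c_n=\E|\widehat\Psi^\circ-\Psi^*|\to0$, and $c_n$ does not depend on the training set.

Put $r=\|\hat\tau-\tau\|+\|D\|$.
The residuals $\varphi-\hat\tau(\hat X)$ and $\varphi-\hat\tau(X)$ are within $r$ in $L^2$ of $\varphi-\tau(\tilde X)$ and $\varphi-\tau(X)$, whose norms are at most $2\|\varphi\|$.
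The Cauchy--Schwarz bound $\E|a^2-b^2|\le\|a-b\|\,\|a+b\|$ yields
\begin{equation}\label{eq:l1}
\E|\widehat\Psi-\Psi^*|\le\E|T-T^\circ|+c_n\le r\,(r+4\|\varphi\|)+c_n .
\end{equation}
The right side tends to zero in probability, and Markov's inequality given the training set proves consistency.

Finally, $D=0$ if $\hat\nu=\nu$.
In the Lipschitz case, since $W$ and $W'$ are independent copies,
\begin{equation}\label{eq:lip}
\|D\|^2\le L^2\|\Delta\|^2=2L^2\operatorname{Var}\bigl((\hat\nu-\nu)(W)\bigr)\le2L^2\|\hat\nu-\nu\|^2,
\end{equation}
which tends to zero in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}
\begin{proof}
We have $\hat h(\hat X)=\hat h(\tilde X)+D$, and $\tilde X$ has the law of $X$.
So \eqref{eq:identity} reads
\[
\overline\Psi=\E\bigl[(h(\tilde X)+D)\,\hat h(\tilde X)\bigr]+\tfrac12\|D\|^2 .
\]
Substituting $\hat h=h+(\hat\tau-\tau)$ gives \eqref{eq:bias}.
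The two bounds follow from Cauchy--Schwarz, and the corollary then follows from \eqref{eq:lip}.
The bound on $C$ shows that it vanishes if $\hat\nu=\nu$ or $\Psi^*=0$.
If $\hat\tau(w,x)=a(w)+b(w)x$, then $D=b(W)\Delta$ is a function of $(W,W')$.
As $W$, $W'$ and $\varepsilon'$ are independent, $\E[h(\tilde X)\mid W,W']=\E[h(\tilde X)\mid W]=0$, and again $C=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loco}}\label{app:loco}
\begin{proof}
Put $u=\hat\tau_{-j}-\tau_{-j}$. Since $\E[s\mid W]=0$ and $\E[s\mid X]=h$,
\[
\E\widehat\Psi_{\mathrm{LOCO}}=\|s-u\|^2-\|s-\hat h\|^2
=\|u\|^2+2\langle h,\hat h\rangle-\|\hat h\|^2
=\Psi^*+\|u\|^2-\|\hat\tau-\tau\|^2 .\qedhere
\]
\end{proof}

\subsection{Two extensions}\label{app:ext}
Neither extension is used in the proofs above.

\paragraph{Estimated nuisance functions.}
Suppose that the scores use a pseudo-outcome $\hat\varphi$ whose nuisance functions are fitted on the training set.
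Then \eqref{eq:l1} holds with $\|\hat\varphi-\varphi\|$ added to $r$, by the same proof.
So Proposition~\ref{prop:cons}(i) remains true if $\|\hat\varphi-\varphi\|\to0$ in probability.

\paragraph{Discontinuous learners.}
Under Assumption~\ref{ass}, suppose that $\varepsilon$ has a density $p$, that $|\hat\tau|$ is bounded by a fixed constant, and that $\hat\tau$ and $\hat\nu$ are consistent.
Then $\|D\|\to0$ in probability.

\begin{proof}
Fix $\eta>0$.
Bounded Lipschitz functions are dense in $L^2$, so there is a bounded $K$-Lipschitz $f$ with $\|f-\tau\|\le\eta$.
The function $q=(\hat\tau-f)^2$ is bounded by a constant $M$.
Given $(W,W')$, the densities of $\hat X^j$ and $\tilde X^j$ are translates of $p$ whose locations differ by $\Delta$.
Hence
\[
|\E q(\hat X)-\E q(\tilde X)|\le M\,\E\,\omega(\Delta),\qquad \omega(v)=\int|p(x+v)-p(x)|\,dx .
\]
We have $\omega\le2$, and $\omega(v)\to0$ as $v\to0$ by continuity of translation in $L^1$.
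Since $\|\Delta\|\le\sqrt2\,\|\hat\nu-\nu\|=o_P(1)$, it follows that $\E\,\omega(\Delta)=o_P(1)$.
Also $\E q(\tilde X)=\|\hat\tau-f\|^2\le\eta^2+o_P(1)$.
The triangle inequality now gives
\[
\|D\|\le\bigl(\E q(\hat X)\bigr)^{1/2}+K\|\Delta\|+\bigl(\E q(\tilde X)\bigr)^{1/2}\le2\eta+o_P(1),
\]
and $\eta$ is arbitrary.
\end{proof}

\end{document}
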